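# A short proof of the facet theorem for cut constraints in two-connected networks with bounded rings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fortz and Labbé characterized the cut constraints that define facets of the polytope of two-connected networks with bounded rings, assuming that this polytope is full-dimensional. We give a short, self-contained proof of their theorem under the same assumption. Its main step is one telescoping sum.

The argument also gives the dimension of the face induced by any cut constraint and, in the full-dimensional case, a rank criterion for a ring-cut inequality to define a facet.

## 1. Introduction

The *Two-Connected Network with Bounded Rings (2CNBR) problem* asks for a cheapest spanning subgraph of a given graph in which

1. any two nodes are joined by two internally node-disjoint paths, and
2. every edge lies on a cycle of length at most a given bound $K$.

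The problem was introduced by Fortz et al. [3]. Its polytope was studied by Fortz and Labbé [2], and the two-edge-connected variant by Fortz et al. [4]. When rings are unbounded, the facet-defining cut constraints were determined by Stoer [6]. Her conditions no longer suffice for bounded rings. The central result of [2], its Theorem 2, gives necessary and sufficient conditions in terms of odd cycles in an auxiliary graph, provided that the polytope is full-dimensional.

The proof in [2] places the face inside an unknown facet and determines the coefficients of that facet in several stages. A second route is through Balas and Ng [1], who characterized the facets of set covering polytopes with coefficients in $\{0,1,2\}$. Their criterion already involves an odd cycle in each component of an auxiliary graph, so quoting it would only move the difficulty elsewhere.

Here we write each unit vector directly as a linear combination of points of the face. The ingredients are classical. The alternating sum along an odd closed walk is familiar from the rank formula for the incidence matrix of a graph (see Van Nuffelen [7]). Subtracting two solutions that differ in one edge, and reading an equation from a bipartite component, are both done in [2]. Our contribution is a shorter argument from these ingredients, and none of the cited results is used in the proofs.

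Section 2 fixes the notation. Section 3 contains the proof, a comparison with the earlier ones, and the dimension formula. Ring-cut inequalities are treated in Section 4.

## 2. Notation and associated polyhedron

Let $G=(V,E)$ be a graph with nonnegative edge lengths, and let $K>0$. For $F\subseteq E$, let $F_K$ be the set of edges that lie on a cycle of length at most $K$ contained in $F$. We call $F$ *feasible* if $(V,F_K)$ is two-connected. With $x^F$ denoting the incidence vector of $F$, the polytope of [2] is

$$\mathcal P_{G,K}:=\operatorname{conv}\{x^F : F\subseteq E \text{ is feasible}\}.$$

We write $u_e$ for the unit vector of $e\in E$, and $x(F):=\sum_{e\in F}x_e$. For $\emptyset\neq W\subsetneq V$, the *cut* $\delta(W)$ is the set of edges with exactly one end in $W$.

Only two properties of feasible sets are needed.

**(P1)** Every superset of a feasible set is feasible.

**(P2)** Every feasible set has at least two edges in each cut.

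The first holds because $F\subseteq F'$ implies $F_K\subseteq F'_K$. The second follows from two-connectivity.

Let $a^Tx\ge\alpha$ be a valid inequality with $\alpha>0$. A feasible set $F$ is *tight* if $a^Tx^F=\alpha$. We denote by $L$ the **linear** span of the incidence vectors of the tight sets. A linear relation $\sum_F\lambda_Fx^F=0$ among these vectors is also an affine relation, since multiplying by $a^T$ gives $\sum_F\lambda_F=0$. The face induced by the inequality therefore has dimension $\dim L-1$, where the empty face has dimension $-1$. In particular, when $\mathcal P_{G,K}$ is full-dimensional,

$$a^Tx\ge\alpha \text{ defines a facet}\iff L=\mathbb R^E. \tag{1}$$

## 3. Cut constraints

Fix $\emptyset\ne W\subsetneq V$. By (P2), the *cut constraint*

$$x(\delta(W))\ge 2 \tag{2}$$

is valid. In this section, tight sets and $L$ refer to (2). Put $I:=E\setminus\delta(W)$, and $C_{f,g}:=I\cup\{f,g\}$ for $f,g\in\delta(W)$.

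**Definition 1 (Ring-cut graph [2]).** *The graph $RCG_{W,K}$ has node set $\delta(W)$, and $f$ and $g$ are adjacent when $C_{f,g}$ is feasible.*

If $C_{f,g}$ is feasible, then $f\neq g$ by (P2), so $C_{f,g}$ is tight. Conversely, a tight set with cut edges $f$ and $g$ is contained in $C_{f,g}$, so $f$ and $g$ are adjacent by (P1).

We can now state and prove Theorem 2 of [2].

**Theorem 1 (Fortz and Labbé).** *Suppose that $\mathcal P_{G,K}$ is full-dimensional, and let $\emptyset\ne W\subsetneq V$. Then (2) defines a facet of $\mathcal P_{G,K}$ if and only if*

1. *$RCG_{W,K}$ has no isolated node;*
2. *every connected component of $RCG_{W,K}$ contains an odd cycle;*
3. *for every $e\in I$, the set $C_{f,g}\setminus\{e\}$ is feasible for some $f,g\in\delta(W)$.*

*Proof.* Condition 1 follows from condition 2. By (1), we must show that $L=\mathbb R^E$ exactly when conditions 2 and 3 hold.

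*Necessity.* If condition 2 fails, some component is bipartite, with classes $A\neq\emptyset$ and $B$ (possibly empty). The two cut edges of a tight set are adjacent, so they lie one in each class or both outside the component. Hence $x(A)=x(B)$ on $L$.

If condition 3 fails for $e$, then by (P1) every tight set contains $e$. Hence $2x_e=x(\delta(W))$ on $L$. In both cases, $L\ne\mathbb R^E$.

*Sufficiency.* For $e\in I$, condition 3 and (P1) give two tight sets $C_{f,g}$ and $C_{f,g}\setminus\{e\}$. Taking the difference, $u_e\in L$. In particular, $x^I\in L$.

For $e\in\delta(W)$, condition 2 gives a closed walk $e=f_0,f_1,\dots,f_{2k+1}=e$ in $RCG_{W,K}$: go to an odd cycle, go around it, and return the same way. Then

$$2u_e=\sum_{i=0}^{2k}(-1)^i\,(u_{f_i}+u_{f_{i+1}})=\sum_{i=0}^{2k}(-1)^i\,\bigl(x^{C_{f_i,f_{i+1}}}-x^I\bigr)\in L .$$

Thus $L$ contains every unit vector. $\square$

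The proof in [2] has to show that all cut coefficients of an unknown inequality are equal. After two lemmas on the coefficients outside the cut, it roots a spanning tree in each component and shows that the coefficients are constant on each of the two parity classes. It then identifies the two constants, compares different components, and determines the sign of the common value. Above, each edge is handled separately. The two lemmas reduce to one line each, the telescoping sum replaces the tree argument, and the last two steps do not arise.

The argument of Balas and Ng, which we describe from memory, works with a square matrix of tight points and its block structure, and relies on knowing when the incidence matrix of a graph is nonsingular. The proof above selects no independent family of points and needs no rank theorem.

When the conditions fail, the same reasoning measures how far the face is from being a facet.

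**Theorem 2.** *Let $\emptyset\ne W\subsetneq V$. Let $b$ be the number of bipartite components of $RCG_{W,K}$, isolated nodes included, and let $R$ be the set of edges $e\in I$ for which condition 3 of Theorem 1 fails. Whether or not $\mathcal P_{G,K}$ is full-dimensional, the face induced by (2) has dimension*

$$|E|-1-b-|R|.$$

*Proof.* We show that $\dim L^\perp=b+|R|$. As before, $u_e\in L$ for $e\in I\setminus R$. Every tight set consists of $R$, part of $I\setminus R$, and an adjacent pair of cut edges, and every adjacent pair occurs in this way. So $y\in L^\perp$ if and only if $y$ vanishes on $I\setminus R$ and

$$y_f+y_g+y(R)=0\qquad\text{for all adjacent } f,g\in\delta(W).$$

Choose the $|R|$ values of $y$ on $R$ freely, and substitute $z_f:=y_f+\tfrac12y(R)$ for $f\in\delta(W)$. The equations become $z_f=-z_g$. On each component, $z$ is then determined by its value at one node. An odd cycle forces this value to be zero, while on a bipartite component it is arbitrary. This gives $b$ further parameters. $\square$

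In the example of [2, Section 3], the ring-cut graph has as components the two paths

$$\{4,8\},\ \{5,9\},\ \{6,10\},\ \{7,11\}\qquad\text{and}\qquad\{5,8\},\ \{6,9\},\ \{7,10\}.$$

The face therefore has dimension at most $|E|-3$, one less than the bound noted there.

## 4. Ring-cut inequalities

Keep $W$ and $I$ as above. Let $S\subseteq\delta(W)$ be an independent set of $RCG_{W,K}$, and put $T:=\delta(W)\setminus S$. The *ring-cut inequality* of [2] is

$$x(S)+2x(T)\ge3. \tag{3}$$

It is valid, because a feasible set violating it would have exactly two cut edges, both in $S$, and these would be adjacent. Tight sets and $L$ now refer to (3).

Fortz and Labbé give separate necessary and sufficient conditions for (3) to define a facet. Both follow from one criterion. We claim no priority for it, since Sánchez-García et al. [5] characterized the facets of general set covering polytopes with coefficients in $\{0,1,2,3\}$.

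Let $H$ be the bipartite graph on $\delta(W)$ formed by the edges of $RCG_{W,K}$ between $S$ and $T$, and let $Q_1,\dots,Q_p$ be the node sets of its components. A *pattern* is a set $U\subseteq\delta(W)$ such that $I\cup U$ is tight. By (P1), the cut edges of any tight set form a pattern. There are two kinds of patterns: the edges of $H$, and the three-element sets $U\subseteq S$ with $I\cup U$ feasible, which we call *triples*. Let $M$ be the matrix with $p$ columns that has one row

$$\bigl(|U\cap Q_1|,\dots,|U\cap Q_p|\bigr)$$

for each triple $U$.

**Theorem 3.** *Suppose that $\mathcal P_{G,K}$ is full-dimensional, that $\emptyset\ne W\subsetneq V$, and that $S$ is independent in $RCG_{W,K}$. Then (3) defines a facet of $\mathcal P_{G,K}$ if and only if*

1. *for every $e\in I$, the set $(I\cup U)\setminus\{e\}$ is feasible for some pattern $U$;*
2. *$M$ has rank $p$.*

*Proof.* If condition 1 fails for $e$, then by (P1) every tight set contains $e$. Hence $3x_e=x(S)+2x(T)$ on $L$, and $L\ne\mathbb R^E$.

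Suppose that condition 1 holds. Taking differences gives $u_e\in L$ for all $e\in I$. So $y\in L^\perp$ if and only if $y$ vanishes on $I$ and $y(U)=0$ for every pattern $U$.

The equations for the edges of $H$ say that there is a vector $\lambda\in\mathbb R^p$, necessarily unique, such that $y$ equals $\lambda_i$ on $Q_i\cap S$ and $-\lambda_i$ on $Q_i\cap T$ for each $i$. The equations for the triples then read $M\lambda=0$. Thus $L^\perp$ is isomorphic to the kernel of $M$, and (1) completes the proof. $\square$

If (3) defines a facet, then $M$ has at least one row and no zero column. So a triple exists, and every isolated node of $H$ belongs to $S$ and lies in a triple. These are the necessary conditions of [2, Theorem 3].

The sufficient conditions of [2, Theorem 4] are that $H$ is connected, that a triple exists, and that condition 1 holds using only edges of $H$ as patterns. In that case $p=1$ and $M$ is a nonzero column, so Theorem 3 applies.

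## 5. Conclusion

For a full-dimensional $\mathcal P_{G,K}$, the characterization of facet-defining cut constraints follows from two homogeneous equations in one direction, and from a difference and a telescoping sum in the other. The same approach gives the dimension of every cut face and recovers both ring-cut theorems of [2]. Since only (P1) and (P2) were used, the proofs apply unchanged to any family of edge sets with these two properties.

## References

1. E. Balas and S.M. Ng. On the set covering polytope: I. All the facets with coefficients in $\{0,1,2\}$. *Mathematical Programming*, 43:57–69, 1989.
2. B. Fortz and M. Labbé. Polyhedral results for two-connected networks with bounded rings. *Mathematical Programming*, 93(1):27–54, 2002.
3. B. Fortz, M. Labbé, and F. Maffioli. Solving the two-connected network with bounded meshes problem. *Operations Research*, 48(6):866–877, 2000.
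4. B. Fortz, A.R. Mahjoub, S.T. McCormick, and P. Pesneau. Two-edge connected subgraphs with bounded rings: Polyhedral results and Branch-and-Cut. *Mathematical Programming*, 105(1):85–111, 2006.
5. M. Sánchez-García, M.I. Sobrón, and B. Vitoriano. On the set covering polytope: Facets with coefficients in $\{0,1,2,3\}$. *Annals of Operations Research*, 81:343–356, 1998.
6. M. Stoer. *Design of Survivable Networks*, volume 1531 of *Lecture Notes in Mathematics*. Springer-Verlag, 1992.
7. C. Van Nuffelen. On the incidence matrix of a graph. *IEEE Transactions on Circuits and Systems*, 23(9):572, 1976.
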